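# A SUPEREXPONENTIAL LOWER BOUND FOR THE SIGMOIDIC ALGORITHM WITH SMALL BOUNDARIES: THE CASE OF THE TRANSPORTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sigmoidic algorithm of Culioli and Protopopescu requires a boundary (an upper bound) for each primal variable. As its temperature and step tend to zero, its prices follow a polygonal path. We count the pieces of this path for $n\times n$ transportation problems with nonnegative costs and zero initial prices. With the large boundaries of the original convergence theorem, the worst case is $2^{\Theta(n)}$. If the boundaries may be lowered on arcs that carry nothing at the optimum, it is $2^{\Theta(n\log n)}$, and $(n!)^{1+o(1)}$ for symmetric data. In our example, one shipment of the algorithm itself swings from nearly full to nearly empty $(n!)^{1-o(1)}$ times, for every temperature and step in $(0,1]$. Under the Exponential Time Hypothesis, the prices for such boundaries cannot be predicted in time $n^{o(n)}$.

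## 1. INTRODUCTION

After Klee and Minty [2] found their bad example for the Simplex method, Zadeh [3] showed that network problems already force several classical methods through exponentially many steps. Exponential examples were later given for the gravitational method on general linear programs [4] and for the phases of fluid queuing networks [5]. Disser and Skutella [6] showed that a long run of a network algorithm can even solve an NP-hard problem on its way.

We study the same question for the sigmoidic algorithm of Culioli and Protopopescu [1]. Its number of iterations can be made large just by taking a small step, so we count the turns of its trajectory. The distinctive parameter of the algorithm is the boundary at which each primal variable saturates. The framework of [1] asks for boundaries above the optimal solution, offers two formulas for them, and recommends that they be well scaled.

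We show that the boundaries change the order of growth of the worst case. With the formula used in the theorem of [1], the zero-temperature path has $2^{\Theta(n)}$ pieces in the worst case. With smaller boundaries, still at least twice the optimal solution, it can have $(n!)^{1-o(1)}$ pieces. This is optimal for symmetric data, and optimal up to a factor 2 in the exponent in general. The superexponential example does not follow either formula of [1]. For the second formula we prove only an exponential lower bound.

The lower bounds in [3], [5] and [6] are at most exponential in the number of nodes, since each new group of nodes makes the previous network run twice. We know of no earlier superexponential example for a steepest-descent path on a network. Ours is a counter in base about $n/\log n$ with one source and one destination per digit. A digit in this base needs many neighbors, so all the digits share the same ones. These form a rigid body on which the forces of the heavy digits periodically cancel, and the light digits can then move it.

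Several ingredients are borrowed. Hiding a number problem in small perturbations of a counter is the idea of [6], and grouping the items into lists is as in [7]. Counting faces through degree sequences goes back to Balinski and Russakoff [8].

Section 2 describes the limit path and proves the upper bounds. Section 3 gives the counter, and Section 4 treats the two formulas of [1]. The Appendix compares the algorithm with its limit path.

## 2. THE SIGMOIDIC ALGORITHM AND ITS LIMIT PATH

### 2.1. The Transportation Problem

There are $n$ sources with stocks $S_i>0$ and $n$ destinations with demands $D_j>0$, with equal totals. The costs $c_{ij}$ are nonnegative throughout. The problem is

$$\text{Min}\ \sum c_{ij}x_{ij},\qquad x_{ij}\ge0,\quad \sum_jx_{ij}=S_i,\quad \sum_ix_{ij}=D_j.\tag{1}$$

Each arc also has a boundary $X_{ij}>0$. The theorem of [1] and Section 3 of [1] use, respectively,

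$$X_{ij}=2\max(S_i,D_j),\tag{2-a}$$
$$X_{ij}=\min(S_i,D_j).\tag{2-b}$$

The data are *symmetric* if $S_i=D_i$, $c_{ij}=c_{ji}$ and $X_{ij}=X_{ji}$.

### 2.2. The Algorithm

Our prices $y=(u,v)$ are the negatives of the dual variables of [1]. Let $g_T(r)=1/(1+e^{-r/T})$. From $y^0=0$, the algorithm computes

$$x^k_{ij}=X_{ij}\,g_T(u_i^k+v_j^k-c_{ij}),\tag{3}$$
$$u_i^{k+1}=u_i^k+\varepsilon\Big(S_i-\sum_jx^k_{ij}\Big),\qquad v_j^{k+1}=v_j^k+\varepsilon\Big(D_j-\sum_ix^k_{ij}\Big).\tag{4}$$

Call an arc *open*, *tight* or *closed* according as $u_i+v_j-c_{ij}$ is positive, zero or negative. These signs form the *pattern* of $y$. The *limit path* is the solution of $y(0)=0$ and

$$\dot u_i=S_i-\sum_jx_{ij},\qquad \dot v_j=D_j-\sum_ix_{ij},\tag{5}$$

where $x_{ij}=X_{ij}$ on open arcs, $x_{ij}=0$ on closed arcs, and $x_{ij}\in[0,X_{ij}]$ on tight arcs. Relations involving derivatives are understood almost everywhere. System (5) says that $\dot y\in-\partial F(y)$ for the convex function

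$$F(y)=\sum X_{ij}\max(0,u_i+v_j-c_{ij})-\sum S_iu_i-\sum D_jv_j.$$

We use the following result [9, Théorème 3.1]. For a finite convex function $F$ on a Euclidean space, this inclusion has a unique Lipschitz solution from each initial point. The right derivative exists at every time and is the element of least norm of $-\partial F(y(t))$. It is right-continuous, and its norm does not increase.

Put $G=\sum S_i+\sum D_j+2\sum X_{ij}$. We show in the Appendix that, if $G\ge1$ and $T,\varepsilon\in(0,1]$, then

$$\|y^{\lfloor t/\varepsilon\rfloor}-y(t)\|\le G\,(1+\sqrt{6t}).\tag{6}$$

For symmetric data, uniqueness gives $u=v$, and the flows in (5) can be taken symmetric. We then regard source $i$ and destination $i$ as one *node* with stock $b_i$, so that $\dot u_i=b_i-\sum_jx_{ij}$. The arc $(i,i)$ is a *loop*, which is open when $2u_i>c_{ii}$.

### 2.3. Analysis of the Limit Path

A *piece* is a maximal time interval on which the velocity is constant.

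**Theorem 1.** *The limit path is polygonal, and for $n\ge2$:*

- *(i) It has at most $(en)^{2n}$ pieces, and at most $(e(n+1))^n$ if the data are symmetric.*
- *(ii) If $2X_{ij}\ge S_i+D_j$ on all arcs, as in (2-a), then no arc ever opens and there are at most $46^n$ pieces.*
- *(iii) For rational data and rational $t$, one can compute $y(t)$ in time polynomial in the input length and the number of pieces.*

**Proof.** The velocity depends only on the pattern, so it takes finitely many values. Being right-continuous, it is constant just after each time.

Suppose that a piece ends at time $t$. Its velocity belongs to $-\partial F(y(t))$, because $\partial F$ has a closed graph. The new velocity is the unique element of least norm in that set, so it is strictly shorter. Hence no velocity returns, and there are at most as many pieces as visited patterns.

*Result (i).* For $H\ge q$, an arrangement of $H$ hyperplanes in $\mathbb R^q$ has at most $\sum_{j\le q}2^j\binom Hj\le(2eH/q)^q$ sign patterns. This follows by induction, since a new hyperplane adds at most two patterns for each pattern that it meets. Take $(H,q)=(n^2,2n)$ in general and $(n(n+1)/2,\,n)$ in the symmetric case.

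*Result (ii).* On an open arc, $\dot u_i+\dot v_j\le S_i+D_j-2X_{ij}\le0$. No arc is open initially, so none ever opens.

Choose a spanning forest of the tight arcs for each visited pattern. Suppose that the forests $\Phi,\Phi'$ of two points $y,y'$ have the same degree vector $\delta$. Then

$$\sum_{\Phi}c_{ij}=\langle\delta,y\rangle\le\sum_{\Phi'}c_{ij}=\langle\delta,y'\rangle\le\sum_{\Phi}c_{ij}.$$

Thus both forests are tight at both points. If $(i,j)$ is tight at $y$, the alternating sum along the path from $i$ to $j$ in $\Phi$ gives $u_i+v_j=u'_i+v'_j$. The same holds with $y$ and $y'$ exchanged, so the patterns agree.

A forest has fewer than $2n$ arcs. There are therefore at most $\binom{3n}{n}^2\le(27/4)^{2n}<46^n$ degree vectors.

*Result (iii).* Compute the velocity by convex quadratic programming, advance until a new arc becomes tight, and repeat. Each piece takes at most $n^2+1$ such moves. The velocities have polynomial length, so each move adds polynomially many bits to a common denominator of the time and the position. ∎

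## 3. A TRANSPORTATION PROBLEM THAT COUNTS

### 3.1. The Lower Bound

**Theorem 2.** *Assume that:*

- *$h,d\ge1$ are integers, $w=2^h$, $n=d+4w+2$ and $s=dh$.*
- *$\alpha_1,\dots,\alpha_s$ and $\sigma$ are nonnegative integers of at most $\mathcal B$ bits.*

*Then one can construct in polynomial time a symmetric $n\times n$ problem with boundaries, a time $t^*$ and a threshold $\theta$, all given by integers of $O(n\log n+\mathcal B)$ bits, such that for all $T,\varepsilon\in(0,1]$:*

- *(i) Problem (1) has a unique optimal solution $x^*$, and (2-a) holds on every arc with $x^*_{ij}>0$. In particular, $X\ge2x^*$.*
- *(ii) The limit path has at least $2^s$ pieces. One fixed variable $x^k_{ij}$ of the algorithm passes from above $0.99X_{ij}$ to below $0.01X_{ij}$ at least $2^s$ times.*
- *(iii) One fixed price, both in $y(t^*)$ and in $y^{\lfloor t^*/\varepsilon\rfloor}$, is at least $\theta+2$ if some subset of the $\alpha_j$ sums to $\sigma$, and at most $\theta-2$ otherwise.*

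For large $n$, let $w$ be the largest power of two not exceeding $n/\ln n$. Then

$$2^s=w^{n-4w-2}\ge\frac1{n^2}\Big(\frac{n}{2e^4\ln n}\Big)^n=(n!)^{1-o(1)}.\tag{7}$$

### 3.2. The Data

We first give rational data, and rescale them at the end of the proof. Split the $\alpha_j$ into $d$ groups of $h$ numbers. Let $a_{i,1},\dots,a_{i,w}$ list the subset sums of group $i$, and put $a_{i,0}=0$. Define

$$K=10^4w,\qquad \kappa_0=1+\sigma+\sum\alpha_j,\qquad \omega=\frac1{64w(3n)^{2n}},$$
$$\kappa_i=K^{2i}\kappa_0,\qquad \beta_i=K\kappa_i,\qquad \tau_i=K^i,\qquad \ell_i=\beta_i\tau_i\qquad(i\ge0).$$

The last four are the units of force, speed, time and length of digit $i$. Put also $r_{i,m}=(3K+8(m-1))\ell_i$ and $\bar t=4K\tau_d$.

The nodes are:

- the *digits* $i=1,\dots,d$, with stocks $8\beta_i$;
- the *bus* $A_1,\dots,A_{2w},B_1,\dots,B_{2w}$, with stocks $W=100\beta_d$, except that $B_1$ has stock $W+\sigma+\frac14$;
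- the *probe* $Y$, with stock $\omega$;
- a node $\Omega$, whose stock $b_\Omega$ is twice the sum of the others.

The following arcs have lowered boundaries ($1\le i\le d$, $1\le m\le w$).

| Arc | Ends | Cost | Boundary |
|---|---|---|---|
| push tooth | $i,\ A_{2m-1}$ | $r_{i,m}$ | $\kappa_i$ |
| pull tooth | $i,\ B_m$ | $r_{i,m}+\ell_i$ | $2\kappa_i$ |
| release tooth | $i,\ A_{2m}$ | $r_{i,m}+3\ell_i$ | $\kappa_i-a_{i,m}+a_{i,m-1}$ |
| reset arc | $i,\ B_{2w}$ | $4K\ell_i$ | $7\beta_i$ |
| floor | $i,\ i$ | $0$ | $7\beta_i$ |
| wall | $A_1,\ A_1$ | $2$ | $8\beta_d$ |
| centering loop | $B_1,\ B_1$ | $0$ | $1/2$ |
| probe arcs | $Y,A_1$ and $Y,B_1$ | $\omega$ | $\omega$ |

All other arcs have boundary (2-a). The *internal* arcs $(A_p,B_q)$ have cost $0$. The remaining arcs are called *idle*. They have cost $C=3b_\Omega\bar t$, except for the loop at $\Omega$, which has cost $4C$.

### 3.3. Proof of Theorem 2

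**Optimality.** Give price $2C$ to $\Omega$ and price $-C$ to every other node. The arcs at $\Omega$ are then tight, and all others are closed. Exactly one feasible solution is supported on the tight arcs: $x_{i\Omega}=x_{\Omega i}=b_i$ for $i\ne\Omega$, and $x_{\Omega\Omega}=b_\Omega/2$. Complementary slackness gives (i).

**Rigidity of the bus.** We claim that on $[0,\bar t]$ the idle arcs are closed, all the $A_p$ have one price $z$, all the $B_q$ have price $-z$, and

$$4w\,\dot z=f-x_{A_1A_1},\qquad f=\sum_if_i-\sigma-\tfrac14+x_{B_1B_1}+x_{YB_1}-x_{YA_1}.\tag{8}$$

Here the *force* $f_i$ is the flow from digit $i$ to the $B_q$ minus its flow to the $A_p$.

To see this, restrict $F$ to the subspace where $u=v$, $u_{A_p}=z$ and $u_{B_q}=-z$. The path of the restricted function obeys the orthogonal projection of (5). While the idle arcs are closed, this projection consists of (8) and the original equations of the nodes outside the bus. The internal flows cancel in (8).

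The internal arcs are tight, so we may choose their flows again. To satisfy (5), node $A_p$ needs a total internal flow $\rho_p$ equal to its stock, less its velocity and its other flows. Define $\rho'_q$ in the same way for $B_q$. Equation (8) says that $\sum\rho_p=\sum\rho'_q$.

The other flows at the bus total at most $16\beta_d$, and $|\dot z|\le3\beta_d$. Hence all $\rho_p,\rho'_q$ lie in $[W/2,2W]$. The flows $\rho_p\rho'_q/\sum\rho_p$ have the required totals and respect the boundaries.

By uniqueness, the restricted path is the limit path while the idle arcs are closed. No price in (5) grows faster than $b_\Omega$, so these arcs stay closed until $\bar t$. This proves the claim. From now on, $t\le\bar t$.

**Three properties.** Order the teeth of a digit by cost. Digit $i$ *shows* $m\in\{0,\dots,w\}$ if its first $3m$ teeth are open, while its other teeth and its reset arc are closed. In that case $f_i=a_{i,m}\ge0$.

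The teeth of digit $i$ have total boundary at most $2w\kappa_i$ on each side of the bus. Together they therefore carry at most $0.01\beta_i$, and $-2w\kappa_i\le f_i\le7.01\beta_i$.

(P1) We have $f\le8\beta_d$, so the wall keeps $z\le1$. Always $\dot z\le f/(4w)$. Equality holds when $z<1$, and $\dot z=0$ almost everywhere on $\{z=1\}$.

(P2) If $u_i<0$, the floor is closed and $\dot u_i>0$. If $u_i>0$, then $\dot u_i\le\beta_i$, and $\dot u_i\le-6\beta_i$ if the reset arc is open as well. Hence $0\le u_i\le4K\ell_i+1$. If the reset arc is closed, then $\dot u_i\ge0.99\beta_i$.

(P3) If every digit $j>i$ shows a value, then

$$-4w\kappa_{i-1}\le f-f_i\le8\beta_{i-1},\qquad\text{so that}\quad|f-f_i|\le0.001\kappa_i.$$

Indeed, those digits and the terms of $f$ outside $\sum f_j$ contribute at most $\kappa_0$ in absolute value. For the digits $j<i$, sum the geometric bounds on $f_j$. No assumption is made on the states of these lighter digits.

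**Counting.** For $0\le i\le d$, an *$i$-window* is an interval $[t_0,t_0+4K\tau_i]$ such that:

- in its interior, each digit $j>i$ shows a constant value;
- $z(t_0)\ge0$;
- $u_i(t_0)\le2.5K\ell_i$, if $i\ge1$.

The interval $[0,\bar t]$ is a $d$-window.

**Lemma.** *For $i\ge1$, an $i$-window contains $w$ disjoint $(i-1)$-windows, in which digit $i$ shows $1,\dots,w$ in turn. Each begins with $z=1$. Within the $i$-window, $z$ falls below $-1$ before the first of them and between any two of them.*

**Proof.** *Step 1: the digit passes all its teeth.* By (P1) and (P3), $\dot z\ge-\kappa_i$ in the window, so $z\ge-4\ell_i$. The reset arc of digit $i$ is therefore closed until $u_i$ reaches $3.5K\ell_i$. Until then,

$$0.99\beta_i\le\dot u_i\le\beta_i,\qquad|\dot z|\le\kappa_i.$$

Thus $u_i$ reaches that height inside the window. Meanwhile $u_i+z$ and $u_i-z$ both increase at speed at least $0.98\beta_i$.

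Call the *sweep* the interval in which $u_i+z$ goes from $r_{i,1}$ to $r_{i,w+1}$. It ends before $u_i$ reaches $3.5K\ell_i$, and it lasts at most $9w\tau_i$. Before the sweep, $f_i\ge0$ and hence $\dot z\ge-\kappa_{i-1}$. During the sweep we therefore have

$$1\ge z\ge-4K\kappa_{i-1}\tau_i-9w\kappa_i\tau_i\ge-\ell_i/1000.$$

So the teeth open once each, in their order. The openings divide the sweep into $w$ cycles of three phases:

| Phase of cycle $m$ | Force $f_i$ | Duration, within $0.1\tau_i$ |
|---|---|---|
| push | $a_{i,m-1}-\kappa_i$ | $\tau_i$ |
| pull | $a_{i,m-1}+\kappa_i$ | $2\tau_i$ |
| rest (the digit shows $m$) | $a_{i,m}$ | $5\tau_i$ |

*Step 2: the bus leaves the wall and returns.* Put $\Delta=\kappa_i\tau_i/(4w)$. By (P3), $f$ is within $0.01\kappa_i$ of $-\kappa_i$ in a push phase, and within $0.01\kappa_i$ of $\kappa_i$ in a pull phase. At the start of the first push phase,

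$$1-z\le1+4K\kappa_{i-1}\tau_i\le0.01\Delta.\tag{9}$$

If (9) holds at the start of a push phase, then $0.8\Delta\le1-z\le1.2\Delta$ at its end. In particular, $z<-1$.

The pull phase is long enough to raise $z$ by $1.8\Delta$. So $z$ reaches $1$ and stays there until that phase ends. In the rest phase $\dot z\ge-\kappa_{i-1}$, which gives (9) for the next cycle.

*Step 3: the next digit is reset.* Let $i\ge2$, and note that $\Delta=2500K\ell_{i-1}$. After the first $0.1\tau_i$ of a push phase,

$$z\le1-0.099\Delta<-4K\ell_{i-1}.$$

The reset arc of digit $i-1$ is then open for the remainder of the phase, which lasts at least $0.8\tau_i$. By (P2), this suffices for a fall of $4.8K\ell_{i-1}$. Hence $u_{i-1}=0$ when the push phase ends.

When the pull phase ends, $u_{i-1}\le2.1\tau_i\beta_{i-1}=2.1K\ell_{i-1}$.

For every $i\ge1$, the first $4\tau_i=4K\tau_{i-1}$ time units of each rest phase thus form an $(i-1)$-window. ∎

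By induction, the digits show every vector of $\{1,\dots,w\}^d$ in some $0$-window. Moreover, $z$ passes from below $-1$ to $1$ at least $w^d=2^s$ times. This proves (ii) for the limit path.

**The probe.** If $u_Y<\omega$, at least one probe arc is closed, so $\dot u_Y\ge0$. Hence $u_Y\ge0$, and once $u_Y\ge\omega$ this remains true. If $|z|>\omega$, one probe arc is open, so $\dot u_Y\le0$. Since always $\dot u_Y\le\omega$,

$$u_Y(\bar t)\le\omega\cdot\operatorname{meas}\{t\le\bar t:\ |z(t)|\le\omega\}.\tag{10}$$

*Suppose that some subset sums to $\sigma$.* In the corresponding $0$-window, $\sum f_i=\sigma$. By (8), $f\le-1/8$ when $z>0$ and $f\ge1/8$ when $z<0$. So $z$ reaches $0$ within time $32w$ and stays there for the rest of the window, whose length is $4K$.

While $z=0$ and $u_Y<\omega$, both probe arcs are closed and $\dot u_Y=\omega$. Therefore $u_Y(\bar t)\ge\omega$.

*Suppose that no subset sums to $\sigma$.* We claim that $|\dot z|\ge1/(8w)$ almost everywhere on $\{|z|\le\omega\}$. If not, there is an interval of constant pattern and velocity on which $|z|\le\omega$ and $|f|=4w|\dot z|<1/2$. Consider a digit $i$ on this interval.

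- If its reset arc is open, then $f_i\ge6\beta_i$.
- If its reset arc is tight, then $u_i>0$ and $\dot u_i=\dot z$. The arc carries at least $0.98\beta_i$, so $f_i\ge0.97\beta_i$.
- If its reset arc is closed, then $u_i\pm z$ both increase, so no tooth is tight. The costs of the teeth are at least $\ell_i>2|z|$ apart, so the open teeth form an initial segment. Either the digit shows a value, or $|f_i|\ge0.9\kappa_i$.

If some digit shows no value, apply (P3) to the largest such $i$. This gives $|f|\ge0.8\kappa_i>1$. If all digits show values, then $\sum f_i-\sigma$ is a nonzero integer, and $|f|\ge1-\frac14-\omega>\frac12$. Both cases are impossible, which proves the claim.

Each piece thus spends at most $16w\omega$ time units in $\{|z|\le\omega\}$. By Theorem 1 there are at most $(3n)^{2n}$ pieces. Now (10) gives $u_Y(\bar t)\le\omega/4$.

**Passage to the algorithm.** Multiply all stocks and boundaries by $\mu=1/\omega$. They become integers; let $G$ be the resulting constant in (6). Multiply the costs by $\lambda=1024\mu^2G^2\bar t$, which makes them integers too. Statement (i) is unaffected.

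The new limit path is $\lambda\,y(\mu t/\lambda)$. Put $t^*=\lambda\bar t/\mu$ and $\theta=\lambda\omega/2$. Up to time $t^*$, the error in (6) is at most

$$4G\sqrt{\lambda\bar t}=\lambda\omega/8.$$

The final price of the probe is therefore at least $7\lambda\omega/8$ if some subset sums to $\sigma$, and at most $3\lambda\omega/8$ otherwise. This proves (iii).

For the centering loop, the argument of $g_T$ in (3) is at least $\lambda$ at the iterations corresponding to $z\le-1$. It is at most $-\lambda$ at those corresponding to $z=1$. Since $T\le1$, this completes (ii).

Finally, $d\log K=O(n\log n)$, so all the numbers have the stated length. ∎

### 3.4. Consequences

The Exponential Time Hypothesis (ETH) asserts that, for some $\gamma>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{\gamma N})$.

**Corollary.** *Allow arbitrary positive boundaries, or only those with $X\ge2x^*$. In either case:*

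- *The largest number of pieces is $(n!)^{1+o(1)}$ for symmetric data. For general data it lies between $(n!)^{1-o(1)}$ and $(n!)^{2+o(1)}$.*
- *For rational input of length $L$, the point $y(t)$ can be computed in time $n^{O(n)}L^{O(1)}$, and in time $2^{O(n)}L^{O(1)}$ under (2-a).*
- *Under ETH, no algorithm finds a given coordinate of $y(t)$ to within $1$ in time $n^{o(n)}L^{O(1)}$. The same holds for $y^k$, with $k$ in binary, $T=1$ and $\varepsilon=1/G$.*

**Proof.** The first two statements follow from Theorems 1 and 2 and from (7).

Under ETH, 3-SAT with $M$ clauses cannot be decided in time $2^{o(M)}$ [10]. The standard reduction [11, Section 34.5.5] turns such a formula into a subset-sum problem with $O(M)$ numbers of $O(M)$ bits. By (7), after padding with zeros, Theorem 2 encodes this problem with $n\log n=O(M)$. Part (iii) of that theorem gives the last statement. ∎

The step $1/G$ is in the stable range, since at $T=1$ the Hessian of the smoothed function $F_T$ of the Appendix has norm at most $G/4$.

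## 4. AN EXAMPLE WITH THE ORIGINAL BOUNDARIES

We now show that Theorem 1(ii) has the right order of growth.

**Theorem 3.** *Assume that $n=8r+4$ with $r\ge1$, and that the boundaries are given by (2-a) or by (2-b). Then there is a symmetric problem, with integer data of $O(n^2)$ bits, whose limit path has at least $2^r$ pieces.*

**Proof.**

*Gates.* Take gates $1,\dots,g$. Gate $i$ has an integer *delay* $\delta_i\ge1$ and a set of *parents* among the earlier gates. Put

$$M=4(1+\max\delta_i),\qquad b_i=M^{g-i},\qquad h_i=\delta_ib_i.$$

Then $\sum_{l>i}b_l\le2b_i/M$, and $h_l<b_i$ for $l>i$.

Represent each gate by two nodes of stock $b_i$. Arcs within gate $i$, including loops, have cost $2h_i$. Arcs between a parent $j$ and its child have cost $h_j$. All other arcs have cost $3h_1$.

By symmetry, the two nodes of a gate have the same price $u_i$. We may write $\dot u_i=b_i-\sum_jx_{ij}$, where the sum is over gates, $x_{ij}=x_{ji}$, and an open connection carries at least $2\min(b_i,b_j)$.

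If $u_i>h_i$, then $\dot u_i<0$. So $u_i\le h_i$ for all $i$. If $u_i<0$, all its arcs are then closed and $\dot u_i>0$. Hence $0\le u_i\le h_i$.

Call gate $i$ *up* if $u_i=h_i$, and *down* if $u_i\le h_i-b_i$. When a gate is down, the arcs to its children are closed. Three rules hold.

(R1) If $u_i(t)=0$, then $i$ is down on $[t,t+\delta_i-1]$.

(R2) If a parent of $i$ is up on $[t,t']$, then $i$ is down on $[t+1,t']$. If also $t'-t\ge\delta_i$, then $u_i(t')=0$.

(R3) If all parents of $i$ are down on $[t,t']$, then $i$ is up on $[t+\delta_i+1,t']$.

Rule (R1) follows from $\dot u_i\le b_i$. In (R2), the connection to the parent is open whenever $u_i>0$, and then $\dot u_i\le-b_i$.

For (R3) under (2-b), we have $\dot u_i\ge b_i(1-4/M)$ whenever $u_i<h_i$. This suffices by the choice of $M$.

For (R3) under (2-a), let $\phi$ be $u_i$ minus the sum of the prices of its children. The flows between $i$ and its children cancel in $\dot\phi$. So $\dot\phi\ge b_i(1-2/M)$ whenever $u_i<h_i$. Since $-2b_i\max\delta_l/M\le\phi\le u_i$, the gate comes up within time $\delta_i+1$.

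Whenever it is up, its children have price $0$ by Theorem 1(ii), so $\phi=h_i$. If it ceased to be up before $t'$, then $\phi$ would exceed $h_i$. This is impossible, and (R3) follows.

*Doubling.* For $0\le m\le r$, put $L_m=8^{r-m}(2r+6)$ and $e_m=2m+2$. A gate $N_m$ *falls at* $t$ if it is up on $[t-8L_m,t-e_m]$ and down on $[t+e_m,t+8L_m]$.

Begin with a gate without parents, of delay $9L_0$, and its child $N_0$ of delay $1$. By the three rules, $N_0$ falls at $9L_0$.

Given $N_m$ with $m<r$, write $L=L_m$ and $e=e_m$, and add the four gates below. If $N_m$ falls at $t$, then $P,Q,R$ have price $0$ at time $t-e$ by (R2). The rules now give the following states, with times measured from $t$.

| Gate | Parents | Delay | Down on | Up on |
|---|---|---|---|---|
| $P$ | $N_m$ | $4L$ | $[0,4L-e-1]$ | $[4L+e+1,8L]$ |
| $Q$ | $N_m,P$ | $2L$ | $[0,2L-e-1]$, $[4L+e+2,8L]$ | $[2L+e+1,4L-e-1]$ |
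| $R$ | $N_m$ | $6L$ | $[0,6L-e-1]$ | $[6L+e+1,8L]$ |
| $N_{m+1}$ | $Q,R$ | $1$ | $[2L+e+2,4L-e-1]$, $[6L+e+2,8L]$ | $[2,2L-e-1]$, $[4L+e+4,6L-e-1]$ |

Since $L=8L_{m+1}\ge e+4$, the gate $N_{m+1}$ falls at $t+2L$ and at $t+6L$. The two corresponding intervals are disjoint and lie in $[t,t+8L]$.

Hence $N_r$ falls $2^r$ times, which requires at least $2^r$ pieces. There are $g=4r+2$ gates, and $g\log M=O(n^2)$. ∎

Under (2-a), the boundaries are inactive in the least-norm problem that defines the velocity. Indeed, $x_{ij}=X_{ij}$ would give $\dot u_i+\dot v_j<0$, and lowering $x_{ij}$ would then shorten the velocity. The limit path is therefore the path of the least-squares primal-dual algorithm [12], which was specialized to networks in [13]. Theorem 3 shows that the basic form of that algorithm, started from zero prices, takes exponentially many steps on some transportation problems.

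## 5. CONCLUSIONS

The boundaries of the convergence theorem of [1] keep the limit path dual feasible, and its worst-case number of pieces is then $2^{\Theta(n)}$. Lowering the boundaries on arcs unused at the optimum lets the path leave the dual polyhedron, and the worst case becomes $2^{\Theta(n\log n)}$. The extra turns appear as oscillations of the algorithm at positive temperature. Under ETH, no method of predicting the path improves on following it, apart from the constant in the exponent.

Two questions remain open. For the boundaries (2-b), we have only placed the worst case between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. For nonsymmetric data, we have not determined the exponent of $n!$, which lies between $1$ and $2$.

## APPENDIX

### A.1. Proof of Estimate (6)

Let $F_T$ be obtained from $F$ by replacing $\max(0,r)$ with $T\ln(1+e^{r/T})$. This function is convex, and $0\le F_T-F\le TG$. Its gradients and the subgradients of $F$ have norm at most $G$. Equations (3)-(4) read $y^{k+1}=y^k-\varepsilon\nabla F_T(y^k)$.

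Let $\tilde y$ be the polygonal interpolation with $\tilde y(k\varepsilon)=y^k$. For $k\varepsilon<t<(k+1)\varepsilon$, write $y=y(t)$ and $\xi=-\dot y(t)\in\partial F(y)$. By convexity,

$$\langle\nabla F_T(y^k)-\xi,\ y^k-y\rangle\ge F_T(y^k)-F_T(y)+F(y)-F(y^k)\ge-TG.$$

Since $\|\tilde y(t)-y^k\|\le\varepsilon G$, it follows that

$$\frac12\frac d{dt}\|\tilde y-y\|^2\le TG+2\varepsilon G^2.$$

Thus $\tilde y\to y$ uniformly on bounded intervals as $T,\varepsilon\to0$. For $G\ge1$ and $T,\varepsilon\le1$, integration gives $\|\tilde y(t)-y(t)\|\le G\sqrt{6t}$. Adding the distance from $\tilde y(t)$ to $y^{\lfloor t/\varepsilon\rfloor}$, which is at most $G$, gives (6). ∎
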